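# ON POWERS OF FORMS AND EXACT MULTILINEAR RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising a real form $f$ to a power does not move the maximizers of $|f|$ on a compact set $S$, but it changes the multilinear relaxation. We determine when this makes the relaxation exact in three settings: $f$ is convex and positive definite, or $S$ is the unit sphere of a norm with strongly convex square, or $S$ is finite and a no-tie condition holds. In each setting some power is exact if and only if all large powers are. This happens if and only if $|f|$ attains its maximum on the complex absolutely convex hull of $S$ only at unimodular multiples of points of $S$. Consequently, a positive definite form has an M-quasiconvex power if and only if it satisfies a strict triangle inequality with complex coefficients. One absolute exponent makes every convex sextic M-quasiconvex, in any number of variables, whereas in every sufficiently large even degree some convex form has no M-quasiconvex power. We also characterize the positive definite $f$ such that, for every positive definite $g$, the form $f^kg$ is M-quasiconvex for all large $k$.

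**Key words.** symmetric tensors, M-quasiconvexity, convex forms, multilinear relaxation, complexification

**AMS subject classifications.** 15A69, 90C26, 46G25

## 1. Introduction.

Let $f$ be a real form of degree $d\ge2$ on $\mathbb R^n$, and let $F$ be its symmetric $d$-linear form. Banach [2] proved that

$$\max_{x_1,\dots,x_d\in S}|F(x_1,\dots,x_d)|=\max_{x\in S}|f(x)| \tag{1.1}$$

when $S$ is the Euclidean unit sphere. The problem on the left is the *multilinear relaxation* of the one on the right. It is useful in polynomial optimization because $F$ is linear in each block of variables. For other constraint sets (1.1) may fail. Indeed, among real normed spaces, only inner product spaces satisfy it for all quadratic forms [3].

Chen, He, Li, and Zhang [5] studied the forms for which (1.1), without absolute values, holds on every $S$, and named them *M-quasiconvex*. They placed this class between the co-quadratic nonnegative and the co-quadratic M-quasiconvex forms, and proved that for quartics all three classes are the convex forms. Their optimization scheme begins by *lifting* the objective to an M-quasiconvex form with the same maximizers. The lift adds a multiple of $(x^{\mathrm T}x)^{d/2}$, so it requires $S$ to lie on a sphere.

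This leaves two questions. (i) Which objectives have an M-quasiconvex lift that is valid for every constraint set? (ii) Which hypersurfaces can take the place of the sphere?

The first is a question about powers. If positive definite forms $f$ and $g$ of degrees $d$ and $m$ have the same maximizers on every two-point set, then they have the same level sets, and $g^d$ is a multiple of $f^m$. Since M-quasiconvexity passes to powers, $f$ has such a lift exactly when some power of $f$ is M-quasiconvex. We prove in Theorem 5.1 that this happens if and only if

$$\Big|f\Big(\sum_j\lambda_jx_j\Big)\Big|^{1/d}<\sum_j|\lambda_j|\,f(x_j)^{1/d} \tag{1.2}$$

for all nonzero *complex* $\lambda_j$ and all nonzero real $x_j$ that span at least a plane. With real coefficients, (1.2) just says that $f$ is convex. Under (1.2), all large powers are M-quasiconvex. The same condition characterizes the positive definite forms whose large powers are all co-quadratic M-quasiconvex.

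This rests on a criterion for a single instance $(f,S)$, Theorem 4.1. It covers convex positive definite objectives on arbitrary compact sets. It also covers arbitrary objectives on unit spheres of norms with strongly convex square, and on finite sets without ties. We then show that a fixed power of every convex sextic is M-quasiconvex, and that convexity is not enough in high degree. For question (ii), we characterize the positive definite $f$ whose large powers lift every positive definite objective by multiplication. In particular, the level set of any quartic or sextic with positive definite Hessian away from the origin can replace the sphere.

The closest earlier results on (1.1) are asymptotic. Dimant, Galicer, and Rodríguez [7] proved that polarization constants of a finite dimensional complex space grow subexponentially in the degree. Hence the $k$th root of the relaxed value for $f^k$ converges to the maximum of $|f|$ on the complex hull of $S$. Muñoz-Fernández and Rodríguez-Vidanes [12] recently determined the worst exponential growth of complexified real forms. Estimates of this kind leave a factor $e^{o(k)}$, so they do not give equality at any finite $k$. For convex forms themselves, El Khadir [8] obtained Cauchy–Schwarz inequalities with constants depending on the degree.

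Our statements are modeled on the theorems of De Angelis [6], Catlin and D'Angelo [4], and Tan and To [15]. There, a strict inequality at complex points forces large powers to have positive coefficients or to be Hermitian sums of squares. Reznick [13] proved that $(x^{\mathrm T}x)^kg$ is a sum of even powers of linear forms when $g$ is positive definite and $k$ is large, which contains the quadratic case of our Theorem 7.1. We do not use these results in the proofs. For powers of convex forms we need no curvature assumption, and the Hessian may be singular.

Section 2 fixes the notation, and section 3 contains the estimates for high powers. Sections 4 and 5 prove the two characterizations. Section 6 treats convex forms, section 7 treats nonspherical constraints, and section 8 lists what remains open.

## 2. Preparations.

All forms have real coefficients and are also evaluated at complex points. The symmetric multilinear form of $p$ is denoted by $P$, and that of $f^k$ by $F_k$. Superscripts indicate repeated arguments, as in $F(x^{d-1}y)$. The Euclidean norm is $\|\cdot\|$, and $\pm S=S\cup(-S)$.

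We use the *product rule*: the multilinear form of $pq$ at $x_1,\dots,x_N$ is the average of $P(x_T)Q(x_{T^c})$ over the subsets $T$ of size $\deg p$. Given a norm $|\cdot|$ on a real space, $|p|$ denotes the maximum of $|P|$ over tuples of unit vectors. The product rule gives $|pq|\le|p||q|$, and the polarization formula gives

$$|p|\le e^{\deg p}\max_{|x|\le1}|p(x)|. \tag{2.1}$$

### 2.1. Nonnegative forms.

**DEFINITION 2.1** (see [5]). *A nonnegative form $p$ of degree $N=2m$ is called*

- *M-quasiconvex if $P(x_1\cdots x_N)\le\max_ip(x_i)$ for all real $x_i$;*
- *co-quadratic M-quasiconvex if $P(x_1^2\cdots x_m^2)\le\max_ip(x_i)$ for all real $x_i$;*
- *co-quadratic nonnegative if $P(x_1^2\cdots x_m^2)\ge0$ for all real $x_i$.*

By [5, Lemma 3.1], M-quasiconvexity is equivalent to Hölder's inequality

$$|P(x_1\cdots x_N)|\le\prod_ip(x_i)^{1/N}. \tag{2.2}$$

By the product rule, (2.2) passes to powers. By the binomial expansion, it implies the triangle inequality for $p^{1/N}$. Hence a nonnegative form with an M-quasiconvex power is convex.

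If $f$ is convex, then $\|x\|_f=f(x)^{1/d}$ is a seminorm; see [1, 14]. Passing to the quotient by its kernel, one may assume that $f$ is positive definite. The unit sphere $S_f=\{x:f(x)=1\}$ then contains no segment, since otherwise $f$ would be constant on a line. The supporting functional at $u\in S_f$ is $F(u^{d-1}\,\cdot\,)$, so

$$|F(u^{d-1}x)|\le\|x\|_f,\quad\text{with equality only if }x\in\mathbb Ru. \tag{2.3}$$

### 2.2. Exactness and the peak condition.

Let $S\subset\mathbb R^n$ be compact, with $f$ not identically zero on $S$. We always scale $f$ so that $\max_S|f|=1$. The complex absolutely convex hull of $S$ is the compact set

$$K(S)=\Big\{\sum_j\lambda_jx_j:\ x_j\in S,\ \lambda_j\in\mathbb C,\ \sum_j|\lambda_j|\le1\Big\}.$$

When $S$ is the unit sphere of a norm, this is the unit ball of the Bochnak complexification [11].

**DEFINITION 2.2.** *The power $f^k$ is exact on $S$ if $|F_k|\le1$ on $S^{dk}$, that is, if (1.1) holds for $f^k$.*

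**DEFINITION 2.3.** *The pair $(f,S)$ satisfies the peak condition if every $z\in K(S)$ with $|f(z)|\ge1$ equals $\zeta x$ for some $x\in S$ and $|\zeta|=1$.*

By (2.2), a power of a positive definite form $f$ is M-quasiconvex if and only if it is exact on $S_f$.

## 3. Estimates for high powers.

We bound $F_k(x_1\cdots x_N)$, where $N=dk$, in two ways. The first applies when the vectors, up to sign, cluster around a maximizer. The second applies when they do not.

### 3.1. Clustered vectors.

Here the value may be arbitrarily close to $1$, so no constant factor can be lost. The next lemma gives a gain that grows with $N$ and a loss that does not.

**LEMMA 3.1.** *Let $L\ge1$ and $\sigma=2e^{15L}$. Let $p$ be a form of degree $N$ with $p(u)=1$, and let $W$ be a subspace with a norm $|\cdot|$. Write $p(u+h)=1+\sum_{j\ge1}p_j(h)$ on $W$, with $p_j$ homogeneous of degree $j$. Suppose that $0\le\eta\sigma^2\le1/10$ and*

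$$\sum_{j\ge1}|p_j|s^j\le e^{\eta Ns^2}-1\qquad(0\le s\le\sigma). \tag{3.1}$$

*Let $x_i=a_iu+h_i$ for $1\le i\le N$, where $a_i\ge-1/4$, $h_i\in W$, and*

$$\sum_ih_i=0,\quad\sum_i|h_i|^2\le N,\quad\sum_i(1-a_i)=N\delta,\quad\sum_i(1-a_i)^2\le LN\delta.$$

*Then $|P(x_1\cdots x_N)|\le e^{-N\delta/2}(1+3\sigma^2\eta)$.*

*Proof.* In the symmetric algebra of $W$, write $\prod_i(a_i+th_i)=\sum_jb_jt^j$. For a homogeneous element $b$, let $|b|$ be the infimum of $\sum|w_1|\cdots|w_j|$ over all representations $b=\sum w_1\cdots w_j$. This norm is submultiplicative. Since $p_j(h)=\binom NjP(u^{N-j}h^j)$, multilinearity gives

$$|P(x_1\cdots x_N)|\le|b_0|+\sum_{j=1}^N\binom Nj^{-1}|p_j||b_j|. \tag{3.2}$$

Because $\sum h_i=0$, we have the identity of formal series

$$\sum_jb_jt^j=\prod_i(a_i+th_i)e^{-th_i}.$$

Each factor has the shape

$$(a+y)e^{-y}=a+(1-a)y+\sum_{r\ge2}(-1)^r(a-r)\frac{y^r}{r!}.$$

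For $a\ge-1/4$ we have $|a|\le e^{a-1}$ and $1\le4e^{a-1}$, hence $|a-r|\le5re^{a-1}$. For $y\ge0$, the sum of the absolute values of the terms is therefore at most

$$e^{a-1}\big(1+4|1-a|y+5y(e^y-1)\big)\le\exp\big(a-1+4|1-a|y+7y^2\big).$$

Here we used $1+5y(e^y-1)\le1+7y^2e^{y^2}\le e^{7y^2}$. Multiply these bounds with $y=t|h_i|$ and apply the Cauchy–Schwarz inequality. For $t\ge0$ this gives

$$\sum_j|b_j|t^j\le\exp\big(-N\delta+4tN\sqrt{L\delta}+7Nt^2\big)\le\exp\big(-N\delta/2+15LNt^2\big).$$

Thus $|b_0|\le e^{-N\delta/2}$, and the choice $t=\sqrt{j/N}$ gives $|b_j|\le e^{-N\delta/2}(\sigma/2)^j(N/j)^{j/2}$.

Use $\binom Nj\ge(N/j)^j$ and (3.1) with $s=\sigma\sqrt{j/N}$. The $j$th term of (3.2) is then at most $e^{-N\delta/2}2^{-j}(w^j-1)$, where $w=e^{\eta\sigma^2}$. Finally,

$$\sum_{j\ge1}2^{-j}(w^j-1)=\frac{2(w-1)}{2-w}\le3\sigma^2\eta.\qquad\square$$

For a convex form, we take the norm on $W$ from a sublevel set of the form itself. This removes any dependence on curvature or dimension.

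**LEMMA 3.2.** *For each even $d$ there are $\delta_d\in(0,1)$ and $k_d$ with the following property. Let $f$ be convex and positive definite of degree $d$, let $k\ge k_d$, and put $N=dk$. If $\|x_i\|_f\le1$ for all $i$ and $\max_\pm\|\sum_i\pm x_i\|_f\ge N(1-\delta_d)$, then $|F_k(x_1\cdots x_N)|\le1$.*

*Proof.* Change signs so that $\|\sum x_i\|_f$ is maximal, and write $\sum x_i=N(1-\delta)u$ with $u\in S_f$. Put $\ell=F(u^{d-1}\,\cdot\,)$, $W=\ker\ell$, $a_i=\ell(x_i)$, and $h_i=x_i-a_iu$.

By (2.3) and the choice of signs, $\sum|a_i|\le N(1-\delta)=\sum a_i$. Hence $0\le a_i\le1$. It follows that $\sum(1-a_i)^2\le\sum(1-a_i)=N\delta$, and clearly $\sum h_i=0$. If $\delta=0$, then every $x_i$ equals $u$, so assume $\delta>0$.

On $W$, the function $D(h)=f(u+h)-1=\sum_{r=2}^dD_r(h)$ is convex and nonnegative. The polynomial $t\mapsto D(th)$ is nondecreasing on $[0,1]$. Equivalence of norms on univariate polynomials of degree at most $d$ therefore gives $A=A(d)$ with

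$$\sum_r|D_r(h)|\le A\,D(h). \tag{3.3}$$

Since $u+h_i=x_i+(1-a_i)u$, we have $D(h_i)\le(2-a_i)^d-1\le2^d(1-a_i)$.

Put $\lambda=2^dA\delta$. The set $B=\{h\in W:\max(D(h),D(-h))\le\lambda\}$ is a symmetric convex body in $W$. Let $|\cdot|$ be the norm with unit ball $\sqrt2B$. If $h\notin B$, then $t=1/(\sqrt2|h|)<1$, and (3.3) gives $\lambda=\max D(\pm th)\le At^2D(h)$. Thus $2|h|^2\le1+AD(h)/\lambda$ for every $h\in W$. Summing gives $\sum|h_i|^2\le N$.

By (3.3) and (2.1), $|D_r|\le(\sqrt2e)^rA\lambda$. Since $f^k(u+h)=(1+D(h))^k$, condition (3.1) holds with $L=1$ and $\eta=C\delta$, where $C$ depends only on $d$. If $\delta_d$ is small, Lemma 3.1 gives

$$|F_k(x_1\cdots x_N)|\le e^{-N\delta/2}(1+3\sigma^2C\delta).$$

This is at most $1$ once $N\ge6\sigma^2C$. $\square$

Without convexity, a variance bound serves the same purpose.

**LEMMA 3.3.** *For each $L\ge1$ there are $\delta_0\in(0,1/2)$ and $N_0$ with the following property. Let $p$ have degree $N\ge N_0$, with $p(u)=1$ and $\|u\|\le L$. Suppose that on the complex ball $\|h\|\le1/L$ the function $p(u+h)$ has no zero, and that its logarithm vanishing at $0$ has modulus at most $LN$. Let $x_1,\dots,x_N$ have mean $(1-\delta)u$, where $0\le\delta\le\delta_0$. If*

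$$P(u^{N-1}x_i)\ge-\tfrac14\ \text{ for all }i\qquad\text{and}\qquad\sum_i\|x_i-u\|^2\le LN\delta,$$

*then $|P(x_1\cdots x_N)|\le1$.*

*Proof.* We may assume $\delta>0$. Constants $C$ depend only on $L$. By Cauchy's estimate and (2.1), the term of degree $r$ in $\log p(u+h)$ has Euclidean multilinear norm at most $NC^r$. The linear term is $N\ell$, where $\ell=P(u^{N-1}\,\cdot\,)$.

Put $W=\ker\ell$, $a_i=\ell(x_i)$, and $h_i=x_i-a_iu$. Then $|1-a_i|+\|h_i\|\le C\|x_i-u\|$. With $|h|=\|h\|/\sqrt{C\delta}$, the vectors satisfy the hypotheses of Lemma 3.1, with a constant $C$ in place of $L$. The logarithm has no linear term on $W$, so

$$\sum_{j\ge1}|p_j|s^j\le\exp\Big(N\sum_{r\ge2}(C\sqrt\delta\,s)^r\Big)-1.$$

For small $\delta_0$ this gives (3.1) with $\eta=C\delta$. Hence $|P(x_1\cdots x_N)|\le e^{-N\delta/2}(1+C\delta)\le1$ for large $N$. $\square$

### 3.2. Dispersed vectors.

In a fixed dimension, a bound like the next one follows from [7]. To make it independent of the dimension, we combine a Cauchy estimate of the kind used by Harris [10] with the weak regularity argument of Frieze and Kannan [9].

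**LEMMA 3.4.** *Let $f$ have degree $d$, and let $C\ge1$, $0<\rho<1$, and $N=dk$. Suppose that $|F(x_{i_1}\cdots x_{i_d})|\le C$ for all indices in $\{1,\dots,N\}$, and that*

$$\Big|f\Big(\frac1N\sum_i\zeta_ix_i\Big)\Big|\le\rho\qquad\text{whenever all }|\zeta_i|\le1.$$

*If $k\ge k_0(d,C,\rho)$, then $|F_k(x_1\cdots x_N)|\le\big(\frac{1+\rho}2\big)^k$.*

*Proof.* Let $\mathcal A$ be any symmetric tensor of order $d$ on $\mathbb R^N$, with form $a$, and put $\kappa(\mathcal A)=N^{-d}\max_{|\zeta_i|\le1}|a(\zeta)|$. For an index set $T$ of size $M=dj$, let $H_T(\mathcal A)$ be the multilinear form of $a^j$ at the coordinate vectors indexed by $T$. It is an average of products of $j$ entries of $\mathcal A$.

Suppose that the indices are partitioned into $s$ classes and that $\mathcal A$ is constant on products of classes. Let $\alpha_\mu$ be the number of elements of $T$ in class $\mu$. Set $\zeta_i=w_\mu$ on those elements and $\zeta_i=0$ outside $T$. The coefficient of $w^\alpha$ in $a(\zeta)^j$ is

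$$\binom M\alpha\prod_\mu\alpha_\mu^{\alpha_\mu}\cdot H_T(\mathcal A).$$

The factor in front is at least $M!\ge(M/e)^M$. It is also at least $M^M(M+1)^{-s}$, because $\alpha$ is a most likely outcome of the multinomial distribution with probabilities $\alpha_\mu/M$. Cauchy's estimate gives, for $j\ge1$,

$$|H_T(\mathcal A)|\le\min\{(N+1)^s,e^{dj}\}\,\big(\kappa(\mathcal A)(k/j)^d\big)^j. \tag{3.4}$$

The bound with $e^{dj}$ holds for every tensor, by taking singleton classes.

Now let $\mathcal A$ have entries $F(x_{i_1}\cdots x_{i_d})$, and fix $\varepsilon>0$. Given a partition, let $\mathcal B$ be the average of $\mathcal A$ over products of classes, and put $\mathcal E=\mathcal A-\mathcal B$. We claim that $\kappa(\mathcal E)\le\varepsilon$ for some partition with $s\le s(d,C,\varepsilon)$ classes.

Start with a single class, and suppose $\kappa(\mathcal E)>\varepsilon$. Split a maximizing $\zeta$ into the positive and negative parts of its real and imaginary parts. By multilinearity, there is a box $T_1\times\dots\times T_d$ on which the sum of the entries of $\mathcal E$ has modulus greater than $4^{-d}\varepsilon N^d$. Refine the partition by $T_1,\dots,T_d$. By the Cauchy–Schwarz inequality and orthogonality, the mean square of the entries of $\mathcal B$ increases by at least $16^{-d}\varepsilon^2$. This mean square never exceeds $C^2$, which proves the claim.

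The entries of $\mathcal B$ and $\mathcal E$ are bounded by $C$ and $2C$. Also $\kappa(\mathcal B)\le\rho$, since evaluating $\mathcal B$ at $\zeta$ amounts to evaluating $\mathcal A$ at the class averages of $\zeta$. The product rule gives

$$F_k(x_1\cdots x_N)=\sum_{j=0}^k\binom kj\operatorname*{avg}_{|T|=dj}H_T(\mathcal E)H_{T^c}(\mathcal B).$$

Choose $\gamma\in(0,1/2)$ so small that

$$\rho_1=\rho(1-\gamma)^{-d}<1\qquad\text{and}\qquad\beta=(2eC/\gamma)^\gamma\rho_1^{1-\gamma}<\frac{1+\rho}2.$$

For $j\le\gamma k$, use $|H_T(\mathcal E)|\le(2C)^j$ and apply (3.4) to $\mathcal B$. Since $\sum_{j\le\gamma k}\binom kj\le(e/\gamma)^{\gamma k}$, these terms contribute at most $(N+1)^s\beta^k$.

For $j>\gamma k$, use $|H_{T^c}(\mathcal B)|\le C^k$ and $|H_T(\mathcal E)|\le(\varepsilon(e/\gamma)^d)^j$. If $\varepsilon$ is small in terms of $d$, $C$, and $\gamma$, these terms contribute at most $4^{-k}$. As $s$ is bounded independently of $k$, the lemma follows. $\square$

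For $0<\varepsilon<1$, define

$$\rho_\varepsilon(f,S)=\max\big\{|f(z)|:\ z\in K(S),\ |f(\operatorname{Re}\zeta z)|\le1-\varepsilon\text{ for all }|\zeta|=1\big\}.$$

**COROLLARY 3.5.** *Under the peak condition, $\rho_\varepsilon<1$. Moreover, for all large $k$ and $N=dk$,*

$$|F_k(x_1\cdots x_N)|\le\Big(\frac{1+\rho_\varepsilon}2\Big)^k$$

*whenever $x_1,\dots,x_N\in\pm S$ and $|f|\le1-\varepsilon$ on the zonotope $Z=\{\frac1N\sum t_ix_i:-1\le t_i\le1\}$.*

*Proof.* The set defining $\rho_\varepsilon$ is compact. It contains no point $\zeta x$ with $x$ real and $|\zeta|=|f(x)|=1$, so $\rho_\varepsilon<1$. If $z=\frac1N\sum\zeta_ix_i$ with $|\zeta_i|\le1$, then $z\in K(S)$ and $\operatorname{Re}\zeta z\in Z$ for all $|\zeta|=1$. Hence Lemma 3.4 applies. $\square$

## 4. Exact relaxations.

We can now prove the criterion for a single instance.

**THEOREM 4.1.** *Let $S$ be compact, and let $f$ be a form of degree $d\ge2$ with $\max_S|f|=1$. Assume one of the following:*

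(a) *$f$ is convex and positive definite;*

(b) *$S$ is the unit sphere of a norm whose square is strongly convex;*

(c) *$S$ is finite, and $|F(u^{d-1}x)|\ne1$ whenever $u,x\in S$, $|f(u)|=1$, and $x\ne\pm u$.*

*Then the following statements are equivalent:*

1. *Some power of $f$ is exact on $S$.*
2. *All sufficiently large powers of $f$ are exact on $S$.*
3. *The pair $(f,S)$ satisfies the peak condition.*

*Proof.* Clearly 2 implies 1.

*1 implies 3.* Let $f^k$ be exact and $N=dk$. Take $z=\sum\lambda_jx_j$ with $x_j\in S$, $\lambda_j\ne0$, and $\sum|\lambda_j|\le1$. Then

$$f(z)^k=\sum_{j_1,\dots,j_N}\lambda_{j_1}\cdots\lambda_{j_N}F_k(x_{j_1}\cdots x_{j_N}). \tag{4.1}$$

If $|f(z)|\ge1$, every value of $F_k$ in this sum has modulus $1$. Since $F_k(x_1^{N-1}x_j)=f(x_1)^{k-1}F(x_1^{d-1}x_j)$, we get $|f(x_1)|=|F(x_1^{d-1}x_j)|=1$.

This forces $x_j=\pm x_1$. In case (a) use (2.3), and in case (c) use the hypothesis. In case (b), first order optimality shows that $F(x_1^{d-1}\,\cdot\,)/f(x_1)$ supports the strictly convex unit ball at $x_1$. Thus $z=\zeta x_1$, and necessarily $|\zeta|=1$.

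*3 implies 2 in case (a).* Let $x_1,\dots,x_N\in S$. Either $\max_\pm\|\sum\pm x_i\|_f\ge N(1-\delta_d)$, or convexity gives $f\le1-\delta_d$ on the zonotope $Z$. Apply Lemma 3.2 in the first situation and Corollary 3.5 in the second.

*3 implies 2 in cases (b) and (c).* We first find $c>0$ such that any $x_1,\dots,x_N\in\pm S$ with mean $y$ satisfy

$$1-|f(y)|\ge cV,\qquad V=\frac1N\sum_i\|x_i-y\|^2. \tag{4.2}$$

In case (b), let $\nu$ be the norm. Strong convexity gives $|f(y)|\le\nu(y)^d\le\nu(y)^2\le1-cV$.

In case (c), the peak condition gives $|f|\le1$ on the polytope $\operatorname{conv}(\pm S)$, with equality only at points $u\in\pm S$. It suffices to prove (4.2) for $y$ near such a point $u$. First order optimality and (c) show that $\ell=F(u^{d-1}\,\cdot\,)/f(u)$ is less than $1$ at all other points of $\pm S$. Let $\theta$ be the fraction of the $x_i$ that differ from $u$. Then $1-\ell(y)\ge c'\theta$ for a fixed $c'>0$, while $\|y-u\|$ and $V$ are $O(\theta)$. Now (4.2) follows from

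$$1-|f(y)|=d(1-\ell(y))+O(\|y-u\|^2).$$

Given $x_1,\dots,x_N\in S$, change their signs so that their mean $y$ maximizes $|f(y)|$. Write $|f(y)|=(1-\delta)^d$. Suppose first that $\delta\le1/2$. Put $u=y/(1-\delta)$, $p=(f/f(u))^k$, and $\ell=P(u^{N-1}\,\cdot\,)=F(u^{d-1}\,\cdot\,)/f(u)$.

The point $u$ is bounded and $|f(u)|=1$. Hence $\log p(u+h)=O(N)$ on a fixed complex ball. By (4.2), $\sum\|x_i-u\|^2=O(N\delta)$. Changing one more sign cannot increase $|f(y)|$, and

$$\frac{f(y-2x_i/N)}{f(y)}=1-\frac{2d\,\ell(x_i)}{N(1-\delta)}+O(N^{-2}).$$

So $\ell(x_i)\ge-1/4$ for large $N$. All constants here depend only on $f$ and $S$. Lemma 3.3 therefore gives $\delta_0>0$ such that $|F_k(x_1\cdots x_N)|\le1$ whenever $\delta\le\delta_0$ and $k$ is large.

Suppose finally that $\delta>\delta_0$. Choosing independent random signs with means $t_i$ shows that each point $\frac1N\sum t_ix_i$ of $Z$ is within $O(N^{-1/2})$ of a point $\frac1N\sum\pm x_i$. Thus $|f|\le1-\delta_0/2$ on $Z$ for large $N$, and Corollary 3.5 applies. $\square$

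Case (b) includes the boundary of any finite intersection of nondegenerate ellipsoids centered at the origin. Some hypothesis is needed: $(s+t)^2$ is exact on $\{(1,0),(0,1)\}$, but the peak condition fails.

*Remark 4.2.* In case (a), (2.1) allows $C=e^d$ in Lemma 3.4. So the exponent from which all powers are exact is bounded in terms of $d$ and any number $\rho<1$ with $\rho_{\delta_d}(f,S)\le\rho$. It does not otherwise depend on $n$, $f$, or $S$.

## 5. M-quasiconvex powers.

We now answer question (i) of the introduction.

**THEOREM 5.1.** *For a positive definite form $f$ of degree $d\ge2$, the following statements are equivalent:*

1. *Some power of $f$ is M-quasiconvex.*
2. *All sufficiently large powers of $f$ are M-quasiconvex.*
3. *All sufficiently large powers of $f$ are co-quadratic M-quasiconvex.*
4. *Inequality (1.2) holds for all nonzero $\lambda_j\in\mathbb C$ and all nonzero $x_j\in\mathbb R^n$ that span at least a plane.*

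*Proof.* If 1 holds, then $f$ is convex. Normalize $f(x_j)=1$ and $\sum|\lambda_j|=1$. The argument following (4.1) gives 4.

If 4 holds, then real coefficients show that $f$ is convex, and complex ones give the peak condition on $S_f$. Theorem 4.1(a) gives 2. Clearly 2 implies 1 and 3. It remains to derive convexity and the peak condition from 3.

Fix $x_1,\dots,x_s\in S_f$ and positive weights $\pi_j$ with sum $1$. For $\omega$ with unimodular coordinates, put

$$\Phi(\omega)=f\Big(\sum_j\pi_j\omega_jx_j\Big),\qquad\Psi(\omega)=\Big(\sum_j\pi_j\omega_j\Big)^d.$$

The coefficient of $\omega^\alpha$ in $\Psi^k-\Phi^k$ is

$$b_\alpha=\binom{dk}\alpha\pi^\alpha\big(1-F_k(x_1^{\alpha_1}\cdots x_s^{\alpha_s})\big).$$

For large $k$, it is nonnegative whenever all $\alpha_j$ are even. Fix $\zeta$ with unimodular coordinates. With products taken coordinatewise,

$$\sum_{r=-2}^2\binom4{2+r}\sum_{\epsilon\in\{\pm1\}^s}\big(\Psi(\epsilon\zeta^r)^k-\Phi(\epsilon\zeta^r)^k\big)=2^s\sum_{\alpha\text{ even}}b_\alpha|1+\zeta^\alpha|^4\ge0. \tag{5.1}$$

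By simultaneous Diophantine approximation, we can let $k\to\infty$ so that the arguments of all nonzero numbers $\Phi(\epsilon\zeta^r)^k$ tend to $0$. Since $|\Psi|\le1$, (5.1) forces $|\Phi(\zeta)|\le1$. Thus $|f|\le1$ on $K(S_f)$. In particular, $f$ is convex.

Suppose that $|\Phi(\zeta)|=1$ and that the $\zeta_j^2$ are not all equal. We take real parts in (5.1) along the same sequence. Note that $|\Psi(\omega)|=1$ only when $\omega$ is constant, and that $|\Phi(\pm\zeta^{\pm1})|=1$.

- If no $\epsilon\zeta^2$ is constant, the $\Psi$ terms total at most $12+o(1)$, and the $\Phi$ terms total at least $16-o(1)$.
- If some $\epsilon\zeta^2$ is constant, then $\epsilon$ is not constant, and $\epsilon\zeta$ is a unimodular multiple of $\bar\zeta$. Hence also $|\Phi(\pm\epsilon\zeta^{\pm1})|=1$. The $\Psi$ terms total at most $16+o(1)$, and the $\Phi$ terms total at least $32-o(1)$.

Both cases contradict (5.1). So every $z\in K(S_f)$ with $|f(z)|=1$ is a unimodular multiple of a real vector, which must lie in $S_f$. This is the peak condition, and Theorem 4.1(a) gives 2. $\square$

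By [5, Theorem 4.3], co-quadratic nonnegativity implies M-quasiconvexity. For large powers, it is enough to assume it on planes.

*Example 5.2.* Let $f$ be positive definite of degree $d=2m$, with $F(x_1^2\cdots x_m^2)\ge0$ whenever the $x_i$ span at most a plane. Then $f$ is convex. For $z=x+iy$, the symmetric tensor $z^m+\bar z^m$ is a product of $m$ real vectors in the span of $x$ and $y$. Applying $F$ to its square, for each unimodular multiple of $z$, gives

$$|f(z)|\le F(z^m\bar z^m)=\frac{\int_0^{2\pi}f(\operatorname{Re}e^{i\phi}z)\,d\phi}{\int_0^{2\pi}\cos^d\phi\,d\phi}. \tag{5.2}$$

Let $z=\sum\pi_je^{i\theta_j}x_j$, with $x_j$ and $\pi_j$ as in the proof above. The upper integrand is at most $(\sum\pi_j|\cos(\phi+\theta_j)|)^d$. By Jensen's inequality, $|f(z)|\le1$, with equality only if the $\theta_j$ agree modulo $\pi$. The peak condition holds, so all large powers of $f$ are M-quasiconvex.

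Co-quadratic nonnegativity cannot be added to the list in Theorem 5.1.

*Example 5.3.* All powers of $s^4+t^4$ are M-quasiconvex. If the $k$th power is co-quadratic nonnegative, then (5.2) at $z=(1,i)$ gives $2^k\le4k+1$. Hence $k\le4$.

## 6. Convex forms.

Every convex quartic is M-quasiconvex [5, Proposition 2.3 and Theorem 5.1]. Hölder's inequality can fail for convex forms of higher degree; compare [8, 14]. We write a binary sextic as

$$g(s,t)=\sum_{j=0}^6\binom6jc_js^{6-j}t^j.$$

*Example 6.1.* Take $c_0=c_6=1$, $c_1=c_5=0$, $c_2=c_4=\varepsilon$, and $c_3=-4\varepsilon$, with $\varepsilon>0$ small. Since $\varepsilon|st^3|\le\varepsilon^{1/4}(s^4+\varepsilon t^4)$, the diagonal entries of $\nabla^2g/30$ are at least $(s^4+\varepsilon t^4)/2$ and $(t^4+\varepsilon s^4)/2$. On the unit circle their product is at least a constant times $\varepsilon$, while the off-diagonal entry is $O(\varepsilon)$. So $g$ is convex. For $x=(1,1)$ and $y=(1,-1)$, however,

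$$G(x^4y^2)=2+14\varepsilon>2+\tfrac{10}3\varepsilon=\tfrac23g(x)+\tfrac13g(y),$$

which violates (2.2).

We show that a fixed power repairs every convex sextic. Two lemmas on binary forms are needed.

**LEMMA 6.2.** *If $g$ is a convex positive definite binary sextic with $c_1\ge0\ge c_5$, then*

$$c_3\le\tfrac2{27}\big(\sqrt{c_0c_6}+15\sqrt{c_2c_4}\big).$$

*Proof.* Rescale the variables so that $c_0=c_6=1$. Convexity says that the functional $X^{6-j}Y^j\mapsto c_j$ is nonnegative on $\ell_1^4\ell_2^2$ for all linear forms $\ell_1,\ell_2$. In particular, $c_2,c_4\ge0$ and $c_5^2\le c_4$. Applying the functional to $(Y-aX)^4(X+\theta Y/a)^2$ gives

$$\begin{aligned}0\le{}&a^4-2a^3(2-\theta)c_1+a^2(6-8\theta+\theta^2)c_2-4a(1-3\theta+\theta^2)c_3\\&+(1-8\theta+6\theta^2)c_4+2\theta(1-2\theta)c_5/a+\theta^2/a^2.\end{aligned}$$

Take $\theta=1/2$ and average over $a=\pm1/\sqrt2$. Together with the symmetric inequality, this gives

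$$c_4\le\tfrac12+\tfrac34c_2,\qquad c_2\le\tfrac12+\tfrac34c_4. \tag{6.1}$$

For $a>0$ and $0\le\theta\le1/2$, the terms containing $c_1$ and $c_5$ are nonpositive. Therefore

$$4(1-3\theta+\theta^2)c_3\le a^3+(6-8\theta+\theta^2)ac_2+(1-8\theta+6\theta^2)\frac{c_4}a+\frac{\theta^2}{a^3}. \tag{6.2}$$

Applying the functional to $(X-aY)^4Y^2$ gives

$$4c_3\le c_2/a+6ac_4+4a^2\sqrt{c_4}+a^3. \tag{6.3}$$

If $c_2c_4=0$, let $a\to0$ in (6.3), or in (6.2) with $\theta=0$, to get $c_3\le0$. Otherwise put $\tau=\sqrt{c_2c_4}$ and $\mu=\sqrt{c_4/c_2}$. It suffices to prove $c_3\le0.074+\frac{10}9\tau$.

If $\mu\le2/3$, then (6.1) gives $c_2\le3/4$ and $\tau\le1/2$. Inequality (6.2) with $\theta=0$ and $a=0.4\mu$ gives

$$c_3\le1.225\tau+0.005\le\tfrac{10}9\tau+0.062.$$

If $\mu\ge2$, then (6.1) gives $c_4\le8/13$ and $\tau\le4/13$. Inequality (6.3) with $a=0.4/\mu$ gives

$$c_3\le1.225\tau+0.034\le\tfrac{10}9\tau+0.070.$$

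If $2/3\le\mu\le2$, take $\theta=1/16$ and $a=\min\{0.4\mu,0.6\}$. Then $a\in[4/15,3/5]$ and $r=a/\mu\in[0.3,0.4]$. Inequality (6.2) becomes

$$836c_3\le(256a^3+a^{-3})+(1409r+134/r)\tau\le60+900\tau.$$

The last step follows by checking the two convex expressions at the endpoints of their intervals. Since $60/836<0.074$ and $900/836<10/9$, the proof is complete. $\square$

**LEMMA 6.3.** *Let $g$ be a convex binary sextic with $g<1$ on the unit circle. Suppose that*

$$g(a)^{1/3}+g(b)^{1/3}\le1\quad\text{for every orthonormal basis }a,b\text{ of }\mathbb R^2. \tag{6.4}$$

*Then $|g(1,i)|<1$.*

*Proof.* If $g$ is not positive definite, it is the sixth power of a linear form, and $|g(1,i)|$ is its maximum on the circle. So assume that $g$ is positive definite.

Orthogonal changes of variables preserve the hypotheses and $|g(1,i)|$. A quarter turn changes the sign of $c_1+c_5$, so after a rotation $c_1+c_5=0$. After reflections, we also have $c_3\ge0$ and $c_1\ge0\ge c_5$. Put

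$$U=c_0+15c_4,\quad V=c_6+15c_2,\quad M=U+V,\quad J=20c_3.$$

Then $g(1,\pm1)=M\pm J$ and $|g(1,i)|^2=M^2-4UV+J^2$. Lemma 6.2 and the Cauchy–Schwarz inequality give $J\le\frac{40}{27}\sqrt{UV}\le\frac{20}{27}M$. Hence $R=\sqrt{M^2-J^2}$ satisfies $R\ge\frac23M$, and

$$(M-R)^2=J^2\,\frac{M-R}{M+R}\le\frac{J^2}5.$$

Condition (6.4) for the basis $(1,\pm1)/\sqrt2$, followed by the arithmetic–geometric mean inequality, gives

$$8\ge\big((M+J)^{1/3}+(M-J)^{1/3}\big)^3\ge2M+6R.$$

Therefore

$$1\ge\Big(\frac{M+3R}4\Big)^2=M^2-\frac34J^2-\frac3{16}(M-R)^2\ge M^2-\frac45J^2.$$

It follows that $|g(1,i)|^2\le1-4UV+\frac95J^2\le1-\frac4{81}UV<1$. $\square$

**THEOREM 6.4.** *There is an absolute constant $k_*$ such that, for every $k\ge k_*$ and every $n$, a nonnegative sextic $f$ on $\mathbb R^n$ is convex if and only if $f^k$ is M-quasiconvex.*

*Proof.* By section 2.1, it suffices to consider a convex positive definite $f$ and prove that $f^k$ is exact on $S_f$.

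Let $z=x+iy=\sum\lambda_jx_j\in K(S_f)$. The pair $(\|x\|_f,\|y\|_f)$ is bounded coordinatewise by $\sum_j(|\operatorname{Re}\lambda_j|,|\operatorname{Im}\lambda_j|)$, so $\|x\|_f^2+\|y\|_f^2\le1$. The same holds for every unimodular multiple of $z$. This is the standard comparison of the Lindenstrauss–Tzafriri and Bochnak norms; see [11].

Thus $g(s,t)=f(sx+ty)$ satisfies (6.4). Its values on the unit circle are the numbers $f(\operatorname{Re}\zeta z)$ with $|\zeta|=1$, and $g(1,i)=f(z)$.

The convex binary sextics that satisfy (6.4) and are at most $1-\delta_6$ on the circle form a compact set. By Lemma 6.3, the maximum $\rho$ of $|g(1,i)|$ on this set is less than $1$. Hence $\rho_{\delta_6}(f,S_f)\le\rho$, where $\rho$ is an absolute constant. As in the proof of Theorem 4.1(a), each tuple in $S_f^{6k}$ is now covered either by Lemma 3.2 or by Lemma 3.4 with $C=e^6$ and this $\rho$. $\square$

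In high degree, (1.2) is strictly stronger than convexity. Our example uses the growth of complexified forms on $\ell_1^2$, a phenomenon found in [7].

**THEOREM 6.5.** *For every sufficiently large even $d$, there is a binary form of degree $d$, with positive definite Hessian away from the origin, that has no M-quasiconvex power.*

*Proof.* Put $q=s^4-3s^2t^2+t^4$, $j=\lfloor d/4\rfloor$, and $p=q^js^{d-4j}$. On the square $[-1,1]^2$ we have $|q|\le1$. Hence $|p|\le1$ and $\|\nabla^2p\|=O(d^2)$ there. Also $p(1,i)=5^j$.

Let $D=\{w\in\mathbb R^2:|w_1|+|w_2|\le1\}$ and $h(x)=\int_D(w^{\mathrm T}x)^d\,dw$. For $x$ on the boundary of the square, choose a vertex $v$ of $D$ with $v^{\mathrm T}x=1$. On the subset $(1-1/d)v+D/d$ of $D$ we have $w^{\mathrm T}x\ge1-2/d$. Integrating over this subset gives $\nabla^2h(x)\succeq cd^{-2}I$, with $c>0$ absolute. So $f=Cd^4h+p$ has positive definite Hessian for a suitable absolute $C$.

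Now $f(1,\pm1)\le2Cd^4+1$ and $|f(1,i)|\ge5^j-2Cd^4$. Since

$$(1,i)=\tfrac{1+i}2(1,1)+\tfrac{1-i}2(1,-1),$$

inequality (1.2) would give $5^j-2Cd^4\le4^{d/4}(2Cd^4+1)$. This is false for large $d$. $\square$

## 7. Applications to nonspherical constraints.

Multiplication by $f^k$ does not change an objective on $S_f$. The next theorem determines when it always produces an M-quasiconvex lift.

**THEOREM 7.1.** *For a positive definite form $f$ of degree $d\ge2$, the following statements are equivalent:*

1. *For every positive definite form $g$, the form $f^kg$ is M-quasiconvex for all sufficiently large $k$.*
2. *The form $f$ satisfies the conditions of Theorem 5.1, and $\nabla^2f(x)$ is positive definite for all $x\ne0$.*

*Proof.* Assume 1. Taking $g=f$ gives the conditions of Theorem 5.1, so $f$ is convex. Suppose that $\nabla^2f(x)v=0$ with $x,v\ne0$. Euler's identity gives $\nabla f(x)^{\mathrm T}v=0$, so $x$ and $v$ are independent and $f(x+tv)=f(x)+O(t^3)$. Choose a positive definite quartic $g$ with $g(x+tv)=1-t^2+t^4$. Then no $f^kg$ is convex, a contradiction.

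Assume 2. Put $p=f^kg$, $N=\deg p$, and $\nu=p^{1/N}$. Constants below depend only on $f$ and $g$. On $S_f$, Euler's identity and the Cauchy–Schwarz inequality give $\nabla f\nabla f^{\mathrm T}\preceq\frac d{d-1}\nabla^2f$, and hence

$$\nabla^2(f^{2/d})\succeq\tfrac2{d(d-1)}\nabla^2f\succ0.$$

As $k\to\infty$, $\nu^2$ converges to $f^{2/d}$ in $C^2$ on compact sets avoiding the origin. So for large $k$, $\nu$ is a norm and $\nu^2$ is strongly convex, uniformly in $k$.

Let $\nu(x_i)=1$ for $1\le i\le N$. We must show that $|P(x_1\cdots x_N)|\le1$. Change signs so that $\nu(\sum x_i)=N(1-\delta)$ is maximal. When $\delta\le1/2$, write the mean as $(1-\delta)u$. As in Lemma 3.2, $P(u^{N-1}x_i)\ge0$. Strong convexity gives $\sum\|x_i-u\|^2=O(N\delta)$. On a fixed complex ball,

$$\log p(u+h)=k\log\frac{f(u+h)}{f(u)}+\log\frac{g(u+h)}{g(u)}=O(N).$$

Lemma 3.3 settles all tuples with $\delta\le\delta_0$, for a fixed $\delta_0>0$.

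Suppose $\delta>\delta_0$. The numbers $f(x_i)^k=1/g(x_i)$ lie between two positive constants, so $x_i=(1+O(1/k))x_i'$ with $x_i'\in S_f$. Delete any set $T$ of $\deg g$ indices. The zonotope of the remaining $dk$ vectors $x_i'$ lies within $O(1/k)$ of $\{\nu\le1-\delta_0\}$. Hence $f\le1-\delta_0/2$ on it for large $k$.

Corollary 3.5 gives $|F_k(x'_{T^c})|\le\beta^k$ for a fixed $\beta<1$. The values $G(x_T)$ and the products of the scaling factors are bounded. By the product rule, $|P(x_1\cdots x_N)|=O(\beta^k)$, which is at most $1$ for large $k$. $\square$

**COROLLARY 7.2.** *Let $f$ be a quartic or sextic with positive definite Hessian away from the origin, and let $q$ be any form of degree $j\deg f$, where $j\ge1$. There are $\alpha$ and $k$ such that $p=f^k(q+\alpha f^j)$, of degree $N$, satisfies*

$$\max_{x\in S}q(x)+\alpha=\max_{x_1,\dots,x_N\in S}P(x_1\cdots x_N)$$

*for every nonempty compact $S\subseteq S_f$. Every block of an optimal tuple maximizes $q$ on $S$.*

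*Proof.* Choose $\alpha$ so that $q+\alpha f^j$ is positive definite. By [5, Theorem 5.1] or Theorem 6.4, $f$ has an M-quasiconvex power. So $p$ is M-quasiconvex for large $k$, by Theorem 7.1. Since $p=q+\alpha>0$ on $S_f$, both claims follow from (2.2). $\square$

## 8. Concluding remarks.

In the three settings of Theorem 4.1, exactness of the multilinear relaxation for high powers is decided by the values of the original form on the complex hull of the constraint set. For positive definite forms, this gives the triangle inequality (1.2) as the criterion for an M-quasiconvex lift that is independent of the constraints.

Three questions remain open. First, convexity of a positive definite form implies (1.2) in degrees at most six and does not in large degrees, but we do not know the first degree where it fails. Second, the exponents obtained from Lemma 3.4 are very large, so our results establish the existence of lifts and not yet a practical method. Example 6.1 shows only that $k_*\ge2$. Third, we have no criterion for large powers to be co-quadratic nonnegative, which by Example 5.3 is a strictly stronger property.
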